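# The price of closest assignments: a tight approximation threshold for capacitated facility location with identical facilities at all customer nodes in fixed dimension $n\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single-source capacitated facility location problem (SSCFLP), a planner decides where each customer is served. In the variant with closest assignments (SSCFLPCA), every customer visits the nearest open facility, and the planner can prevent overloads only through the choice of locations. We ask by what factor this restriction can raise the optimal cost. We consider instances in which every node is both a customer and a potential facility, all facilities have the same capacity and opening cost, no single demand exceeds the capacity, and assignment costs are distances without ties. In Euclidean space of any fixed dimension $n\ge3$, the supremum of this factor is exactly $\tau_n+2$. Here, $\tau_n$ is the strict kissing number, the largest number of unit vectors with pairwise angles greater than $60^\circ$. The same number is the approximation threshold of these instances. We give a deterministic polynomial-time $(\tau_n+2)$-approximation that violates no capacity, and we prove that achieving any smaller constant factor is NP-hard. In three dimensions, both quantities equal $14$.

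**Keywords:** facility location, capacities, closest assignments, approximation threshold, kissing number

## 1 Introduction

In facility location problems, facilities are opened and customers are assigned to them so that the sum of opening and assignment costs is as small as possible. Without capacities, we obtain the *uncapacitated facility location problem* (UFLP), in which sending everyone to the nearest open facility is optimal anyway. In the *single-source capacitated facility location problem* (SSCFLP), each facility can serve only a limited demand and demands may not be split. A good solution may then send a customer past a full facility to a more distant one.

Customers who choose for themselves do not follow such instructions. The *SSCFLP with closest assignments* (SSCFLPCA) therefore requires that capacities are respected when every customer visits the nearest open facility. Büsing, Gersing and Wrede (2024) compare the computational complexity of the two models. Among other results, they show that a feasible solution of the SSCFLPCA can be found efficiently if no customer is indifferent between two locations. Their procedure returns the largest feasible set of facilities and comes with no guarantee on its cost.

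In this work, we compare the two models by cost: *how much more does a planner have to pay if customers choose their facility themselves?* We call the ratio of the two optimal values the *price of closest assignments*. We use the network model of Büsing, Gersing and Wrede, in which each node is both a customer and a potential facility and assignment costs are distances. We assume that all facilities have the same capacity and opening cost, that each demand fits into one facility, and that distances have no ties. We call such instances *homogeneous*. They are feasible in both models, so the ratio is well defined.

The answer depends on the *star number* of the instance. This is the largest number of nodes that are each closer to a common centre than to one another. In $\mathbb R^n$, it is at most the strict kissing number $\tau_n$. Our main results for homogeneous instances are the following.

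1. Suppose the star number is at most $\kappa$, where $\kappa\ge12$. For total demand $D$ and capacity $Q$, we can efficiently find a set of at most $(\kappa+1)D/Q$ facilities all of whose non-empty supersets are feasible under closest assignments (Theorem 1).
2. Under the same assumption, we can efficiently find a solution of the SSCFLPCA that costs at most $\kappa+2$ times the optimum of the SSCFLP (Theorem 2).
3. For every fixed $n\ge3$ and $\varepsilon>0$, approximating the SSCFLPCA in $\mathbb R^n$ within $\tau_n+2-\varepsilon$ is NP-hard (Theorem 3).
4. For every $n\ge3$, the supremum of the price of closest assignments in $\mathbb R^n$ equals $\tau_n+2$ (Theorem 4).

Thus, the best possible approximation factor is $14$ in $\mathbb R^3$ and grows exponentially with the dimension, unless P = NP. This growth is caused by the closest assignments. Without them, homogeneous instances admit a simple $4$-approximation in every metric space.

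Section 2 discusses earlier work, and Section 3 fixes the notation. In Section 4, we construct a preselection of facilities for arbitrary strict preferences. In Section 5, we turn it into an approximation algorithm. Section 6 contains the matching lower bounds, and Section 7 lists open questions.

## 2 Related work

Preference constraints in facility location go back to Hanjoul and Peeters (1987), and Gerrard and Church (1996) review formulations of closest assignment constraints. For the capacitated model considered here, Büsing et al. (2022) give polynomial algorithms on paths and cycles. Büsing, Gersing and Wrede (2024) study feasibility, star graphs and lower bounds on the served demand. Büsing, Leitner and Wrede (2024) develop preprocessing methods and valid inequalities. We are not aware of a published approximation guarantee for the SSCFLPCA in Euclidean space, or of a published bound on the price of closest assignments.

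Much more is known if the planner controls the assignment. We use the algorithm of Jain et al. (2003) for the metric UFLP as a subroutine. With capacities and splittable demands, Bansal et al. (2012) obtain a $5$-approximation, and Friggstad and Wu (2026) obtain better factors for equal opening costs. In fixed dimension, there are approximation schemes for uncapacitated problems (Kolliopoulos and Rao, 2007) and quasi-polynomial schemes for $k$-median with uniform capacities (Cohen-Addad, 2020). The capacitated algorithms among these may assign a customer to a facility that is not the closest open one.

Two further lines of work limit the demand that a *new* facility can attract. In discrete Voronoi games (Banik et al., 2016, de Berg and van Wordragen, 2026), this is achieved by placing facilities at arbitrary points of the plane or of $\mathbb R^3$. In committee selection, one looks for $k$ candidates such that only a fraction $C/k$ of the voters prefers any given outsider to all of them. Jiang et al. (2020) show that this is possible for arbitrary rankings with $C=16$, and Charikar et al. (2025) obtain $C=9.8217$. The fixed-point method of Song et al. (2025) yields existence with $C\approx4.911$; see Charikar et al. (2026). These guarantees concern the candidates who are *not* selected, whereas capacities constrain the selected ones.

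Our Proposition 1 builds on the recursion of Jiang et al. (2020) and on the minimax argument with a convex activation function of Charikar et al. (2025). We add a bound on the overload of the selected facilities, which we need for the exact result in dimension three.

Three other ingredients are classical. Angular arguments that bound nearest-neighbour relations appear in Stone (1977) and, for degrees of minimum spanning trees, in Robins and Salowe (1995). Our reduction starts from a minimisation form of Label Cover, as introduced by Arora et al. (1997). It places nodes on two skew lines, the standard example of a three-dimensional Voronoi diagram of quadratic complexity; see, e.g., Erickson (2003).

## 3 Problem definition and notation

We are given a finite set $V$ of nodes with a metric $c$. Each node $i$ is a customer with demand $d_i\in\mathbb N_0$ and also a potential facility. Assigning customer $i$ to facility $j$ costs $c_{ij}$, independently of the demand. We write $d(Y)=\sum_{i\in Y}d_i$ and $t^+=\max\{t,0\}$.

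**Definition 1.** *An instance is* homogeneous *if*

1. *all facilities have the same capacity $Q\ge1$ and the same opening cost $f>0$,*
2. *$d_i\le Q$ holds for all $i\in V$, and*
3. *for each $i\in V$, the values $c_{ij}$ with $j\in V$ are pairwise distinct.*

*A solution of the SSCFLP consists of a set $F\subseteq V$ and an assignment $\Lambda:V\to F$ with $d(\Lambda^{-1}(j))\le Q$ for all $j\in F$. Its cost is $f|F|+\sum_{i\in V}c_{i\Lambda(i)}$. It is a solution of the SSCFLPCA if, in addition, $\Lambda(i)$ is the node of $F$ closest to $i$ for every $i$.*

We denote the optimal values by $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm CA}$. Opening all facilities is feasible for both problems, and $\mathrm{OPT}\le\mathrm{OPT}_{\rm CA}$. The *price of closest assignments* is $\mathrm{OPT}_{\rm CA}/\mathrm{OPT}$. An instance *in $\mathbb R^n$* consists of points with rational coordinates and the Euclidean metric.

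Customer $i$ *prefers* $j$ to $k$ if $c_{ij}<c_{ik}$. In particular, every open facility serves the customer at its own node. For $Y,F\subseteq V$ and $j\in V$, define the *load*
$$\ell_Y(j,F)=d\big(\{i\in Y: i\text{ prefers } j \text{ to every node of } F\setminus\{j\}\}\big).$$
For $j\notin F$, this is the demand from $Y$ that $j$ would attract if it were opened in addition to $F$. The load is additive in $Y$ and does not increase when $F$ grows. We call a non-empty set $F$ *feasible* if $\ell_V(j,F)\le Q$ for all $j\in F$. Feasible sets correspond exactly to solutions of the SSCFLPCA.

**Definition 2.** *A set $S\subseteq V\setminus\{j\}$ is a* star *with centre $j$ if $c_{ij}<c_{ii'}$ for all distinct $i,i'\in S$. The* star number *of an instance is the largest size of a star. The* strict kissing number *$\tau_n$ is the largest number of unit vectors in $\mathbb R^n$ with pairwise angles greater than $60^\circ$.*

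We have $\tau_3=12$. The vertices of an icosahedron give the lower bound, and the ordinary kissing number gives the upper bound. Hence, $\tau_n\ge12$ for all $n\ge3$. Standard bounds on spherical codes give $\tau_n=2^{\Theta(n)}$; see Conway and Sloane (1999).

**Lemma 1.** *An instance in $\mathbb R^n$ has star number at most $\tau_n$.*

*Proof.* Let $i,i'$ belong to a star with centre $j$, let $a=c_{ij}\ge b=c_{i'j}$, and let $\theta$ be the angle at $j$. Then $a^2+b^2-2ab\cos\theta=c_{ii'}^2>a^2$, so $\cos\theta<b/(2a)\le1/2$. □

## 4 Preselecting facilities under strict preferences

Opening a facility relieves other facilities, but the new facility may itself be overloaded. Repairs can therefore trigger further repairs. In this section, we compute a small set $R$ such that, once $R$ is open, overloads can occur only within $R$. The argument uses only that preferences are strict.

**Proposition 1.** *Let $Y\subseteq V$ and let $q>0$ be rational. In time polynomial in the input size and in $d(Y)/q$, we can compute a set $R\subseteq V$ such that*

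*(a) $\ell_Y(j,R)\le q$ for all $j\in V\setminus R$, and*

*(b) $\displaystyle\sum_{j\in R}\Big(1+2\big(\ell_Y(j,R)/q-1\big)^+\Big)\le 10\,d(Y)/q$.*

*Proof.* We use induction on $|Y|$. Scale the demands so that $q=1$, and let $w=d(Y)$. If $w\le1$, we take $R=\emptyset$. Assume $w>1$.

**Step 1: A fractional selection.** Let $X=\{x\in\mathbb R^V_{\ge0}:\sum_jx_j=8.005\,w\}$ and $g(t)=(2-t/3)^+$. For $i\in Y$ and $j\in V$, let $r_{ij}(x)$ be the sum of $x_k$ over all nodes $k$ that $i$ prefers to $j$. Define
$$p_{ij}(x)=\int_0^1 g\big(r_{ij}(x)+t\,x_j\big)\,dt,\qquad \Phi_j(x)=\sum_{i\in Y}d_i\,p_{ij}(x).$$
Each $\Phi_j$ is convex because $g$ is convex. For fixed $i$ and $x\in X$, the intervals $[r_{ij}(x),r_{ij}(x)+x_j]$ tile $[0,8.005w]$. The integral of $g$ over this range is $6$, so
$$\sum_{j\in V}x_j\Phi_j(x)=6w\qquad\text{for all }x\in X.$$
The function $\sum_jy_j\Phi_j(x)$ is continuous, convex in $x$ and linear in $y$. By the minimax theorem (Sion, 1958), and by choosing $x=y$ in the inner minimum,
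$$\min_{x\in X}\max_{y\in X}\sum_jy_j\Phi_j(x)=\max_{y\in X}\min_{x\in X}\sum_jy_j\Phi_j(x)\le6w.$$
It follows that $\min_{x\in X}\max_j\Phi_j(x)\le6/8.005<0.7496$.

The function $\max_j\Phi_j$ is convex and Lipschitz continuous, and it can be evaluated exactly at rational points. The ellipsoid method therefore minimises it over $X$ up to any given additive error in polynomial time (Grötschel et al., 1988). We obtain a rational $x\in X$ with
$$\Phi_j(x)\le 3/4\qquad\text{for all }j\in V.\tag{1}$$
We fix this $x$ and omit it from the notation.

**Step 2: Rounding.** Let $\omega_j=\max\{x_j,\,1+x_j/2\}$. Include each $j$ in a set $R_1$ independently with probability $x_j/\omega_j$. The probability of omitting $j$ is
$$\Big(\frac{2-x_j}{2+x_j}\Big)^+\le e^{-x_j}.$$
Call $i\in Y$ *covered* if $R_1$ contains a node $j$ with $r_{ij}\le3$. Let $Y_1$ be the set of covered customers and $Y_2=Y\setminus Y_1$.

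The nodes $j$ with $r_{ij}\le3$ form an initial segment of the ranking of $i$, and their values $x_j$ sum to more than $3$. Hence, $i$ is uncovered with probability at most $e^{-3}$. Since $8.005+40e^{-3}<10$, the inequality
$$\sum_{j\in R_1}\omega_j+40\,d(Y_2)<10w\tag{2}$$
holds in expectation. All conditional expectations of the left-hand side can be computed exactly. By fixing the random choices one after another, we find a set $R_1$ satisfying (2) deterministically.

**Step 3: Loads of covered customers.** We show that
$$\ell_{Y_1}(j,R_1)\le\tfrac34\ \text{ for } j\notin R_1,\qquad 1+2\big(\ell_{Y_1}(j,R_1)-\tfrac34\big)^+\le\omega_j\ \text{ for } j\in R_1.\tag{3}$$
Let $i$ be a customer counted in $\ell_{Y_1}(j,R_1)$.

If $j\notin R_1$, then $i$ prefers $j$ to some $k\in R_1$ with $r_{ik}\le3$. Thus, $r_{ij}+x_j\le3$ and $p_{ij}\ge g(3)=1$. The first part of (3) now follows from (1).

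If $j\in R_1$, then $j$ is the favourite of $i$ in $R_1$. Thus, $r_{ij}\le3$ and $p_{ij}\ge\int_0^1(1-tx_j/3)^+dt$.

- For $x_j\le3$, the integral equals $1-x_j/6$, which is at least $1/(1+x_j/3)$. By (1), the load is at most $3/4+x_j/4$.
- For $x_j>3$, the integral equals $3/(2x_j)$. By (1), the load is at most $x_j/2$.

In both cases, the second part of (3) follows.

**Step 4: Recursion.** By (2), we have $d(Y_2)<w/4$, so $Y_2$ is a proper subset of $Y$. Apply the induction hypothesis to $Y_2$ with $q=1/4$. Call the resulting set $R_2$, and let $R=R_1\cup R_2$. For every $j\in V$,
$$\big(\ell_Y(j,R)-1\big)^+\le\big(\ell_{Y_1}(j,R_1)-\tfrac34\big)^++\big(\ell_{Y_2}(j,R_2)-\tfrac14\big)^+.$$
The first term on the right vanishes outside $R_1$, and the second vanishes outside $R_2$. This proves (a). Together with (3), it bounds the sum in (b) by
$$\sum_{j\in R_1}\omega_j+\sum_{j\in R_2}\Big(1+2\big(\ell_{Y_2}(j,R_2)-\tfrac14\big)^+\Big)\le\sum_{j\in R_1}\omega_j+40\,d(Y_2)<10w.$$
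The recursion has depth at most $|Y|$, and the ratio $d(Y)/q$ decreases along it. The running time is therefore as claimed. □

## 5 SSCFLPCA with bounded star number

It remains to relieve the preselected facilities. We do so by opening facilities at the nodes of some of their customers. The star number controls how many of these are needed.

**Lemma 2.** *Let the star number be at most the positive integer $\kappa$. Let $j\in V$, $Z\subseteq V\setminus\{j\}$ and $m\in\{0,\dots,\kappa\}$. We can efficiently find $S\subseteq Z$ with $|S|\le m$ such that the customers in $Z$ who prefer some node of $S$ to $j$ have total demand at least $\frac m\kappa\, d(Z)$.*

*Proof.* Scan $Z$ by increasing distance to $j$. Mark a node unless it prefers an already marked node to $j$. If $i$ is marked before $i'$, then $c_{ij}<c_{i'j}<c_{ii'}$. The marked nodes thus form a star, so there are at most $\kappa$ of them.

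Every customer in $Z$ prefers some marked node to $j$, possibly their own node. Choosing one such node for each customer partitions $Z$ into at most $\kappa$ classes. Let $S$ consist of the marked nodes of the $m$ classes of largest demand, or of all marked nodes if there are fewer than $m$. □

**Theorem 1.** *Given a homogeneous instance and an integer upper bound $\kappa\ge12$ on its star number, we can compute in polynomial time a set $K\subseteq V$ with*
$$|K|\le(\kappa+1)\,d(V)/Q$$
*such that every non-empty set $F$ with $K\subseteq F\subseteq V$ is feasible.*

*Proof.* Scale the demands so that $Q=1$.

**Step 1: Preselection.** Let $H=\{i\in V:d_i\ge1/(\kappa+1)\}$ and $Y=V\setminus H$. Apply Proposition 1 to $Y$ with $q=1$. This takes polynomial time because $d(Y)\le|V|$. Let $K_0=R\cup H$. For $j\in K_0$, define
$$W_j=\ell_Y(j,K_0),\qquad T_j=\ell_V(j,K_0).$$
The customers in $H$ are served at their own nodes. Hence, $T_j=W_j$ for $j\in K_0\cap Y$ and $T_j=W_j+d_j$ for $j\in H$.

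**Step 2: Relief.** If $T_j\le1$, set $m_j=0$. Otherwise, let $Z_j$ be the set of customers other than $j$ who are served at $j$ when $K_0$ is open. Then $d(Z_j)=T_j-d_j>0$, and we set
$$m_j=\Big\lceil\kappa\,\frac{T_j-1}{T_j-d_j}\Big\rceil\le\kappa.$$
Lemma 2 provides at most $m_j$ nodes whose opening draws a demand of at least $T_j-1$ away from $j$. Let $K$ consist of $K_0$ and all these nodes.

Consider any non-empty $F\supseteq K$. Every $j\in K_0$ has load at most $1$ by construction. Every $j\in F\setminus K_0$ serves only customers from $Y$, so its load is at most $\ell_Y(j,R)\le1$ by Proposition 1(a). Thus, $F$ is feasible.

**Step 3: Counting.** Let $[\,\cdot\,]$ denote the indicator of a condition. Give each $j\in K_0$ the budget
$$B_j=(\kappa-9)W_j+[j\in R]\big(1+2(W_j-1)^+\big)+[j\in H](\kappa+1)d_j.$$
We have $\sum_jW_j\le d(Y)$ and $W_j\le\ell_Y(j,R)$. Proposition 1(b) therefore yields
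$$\sum_{j\in K_0}B_j\le(\kappa-9)d(Y)+10\,d(Y)+(\kappa+1)d(H)=(\kappa+1)d(V).$$
It suffices to show that $1+m_j\le B_j$ for all $j\in K_0$. This is immediate if $m_j=0$, since $j$ belongs to $R$ or to $H$. Assume $T_j>1$ and write $W=W_j$.

*Case 1: $W>1$.* Proposition 1(a) implies $j\in R$. For $\kappa\ge12$, we have
$$4(\kappa-7)(\kappa+1)-(\kappa+4)^2=3\kappa^2-32\kappa-44>0.$$
The inequality of arithmetic and geometric means thus gives $(\kappa-7)W+(\kappa+1)/W\ge\kappa+4$. Equivalently,
$$1+(\kappa+1)(1-1/W)\le(\kappa-9)W+2(W-1).\tag{4}$$
If $j\in Y$, then $T_j=W$ and $d_j<W/(\kappa+1)$, so $m_j\le1+(\kappa+1)(1-1/W)$. If $j\in H$, then
$$m_j\le1+\kappa\,\frac{W+d_j-1}{W}\le1+\kappa(1-1/W)+\kappa d_j.$$
In both situations, (4) gives $m_j\le B_j-1$.

*Case 2: $W\le1$.* Since $T_j>1$, we have $j\in H$. Let $\beta=1-d_j$, so that $0\le\beta<W$. With $\nu=\lfloor\kappa\beta/W\rfloor\le\kappa-1$, we have $m_j=\kappa-\nu$ and $\beta<(\nu+1)W/\kappa$. Therefore,
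$$1+m_j-(\kappa+1)d_j=(\kappa+1)\beta-\nu\le\frac{(\kappa+1)(\nu+1)}{\kappa}W-\nu W=\frac{\kappa+1+\nu}{\kappa}W\le2W.$$
As $2\le\kappa-9$, we again obtain $1+m_j\le B_j$. □

Since all supersets of $K$ are feasible, we can now reduce the assignment costs without regard to capacities. We use the following result of Jain et al. (2003). For the metric UFLP, a deterministic polynomial algorithm returns a solution of cost at most $O+2C$, where $O$ and $C$ are the opening and assignment costs of an arbitrary solution.

**Theorem 2.** *Given a homogeneous instance and an integer upper bound $\kappa\ge12$ on its star number, a solution of the SSCFLPCA of cost at most $(\kappa+2)\,\mathrm{OPT}$ can be computed in deterministic polynomial time. In particular, for every fixed $n\ge3$, the SSCFLPCA on homogeneous instances in $\mathbb R^n$ admits a $(\tau_n+2)$-approximation.*

*Proof.* Let $O$ and $C$ be the opening and assignment costs of an optimal solution of the SSCFLP. The capacities imply $O\ge f\,d(V)/Q$. Compute a UFLP solution $F_0$ of cost at most $O+2C$, and compute $K$ by Theorem 1.

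The set $F_0\cup K$ is feasible. No customer travels farther than under $F_0$, so its cost is at most
$$f|K|+O+2C\le(\kappa+2)\,O+2C\le(\kappa+2)\,\mathrm{OPT}.$$

In $\mathbb R^n$, we take $\kappa=\tau_n$ by Lemma 1. Preferences can be determined exactly from squared distances. For the UFLP subroutine, we round all distances up to multiples of a positive rational number below the smallest non-zero distance. This gives a metric between $c$ and $2c$. The term $2C$ then becomes $4C$, which does not affect the bound. □

## 6 SSCFLPCA in Euclidean space

In this section, we show that the factor $\tau_n+2$ cannot be improved. Each part of it has a reason. A customer of demand $Q$ fills one facility. If this facility lies at the customer's own node, then up to $\tau_n$ surrounding customers need facilities of their own. One more facility may be needed to keep assignment costs low. We construct instances in which a single distant facility can replace all $\tau_n+2$ of them, but only if a hard selection problem has a good solution.

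An instance of *set selection* consists of non-empty sets $S_{u,a}\subseteq\{1,\dots,M\}$ for $u\in\{1,\dots,N\}$ and $a\in\{1,\dots,A\}$. We call $S_{u,1},\dots,S_{u,A}$ the *family* $u$. The *value* of the instance is the smallest size of $\bigcup_uS_{u,a(u)}$ over all choices of one set per family.

**Lemma 3.** *For every integer $k\ge2$, it is NP-hard to distinguish set selection instances of value at most $N/k$ from those of value at least $kN$, even if $N\ge k$.*

*Proof.* A Label Cover instance consists of a bipartite graph $(U,U',E)$, alphabets $\Sigma,\Sigma'$ and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. All vertices on the same side have the same positive degree. A labelling of $U$ by $\Sigma$ and of $U'$ by $\Sigma'$ satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. For every $\delta>0$, there are alphabets for which it is NP-hard to distinguish whether all edges or at most a $\delta$-fraction of them can be satisfied (Arora et al., 1998, Raz, 1998; see Feige, 1998, for regularity). We take $\delta=1/k^2$.

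Use the ground set $U'\times\Sigma'\times\{1,\dots,|U|\}$. For $u\in U$ and $a\in\Sigma$, let
$$S_{u,a}=\{(v,\pi_{uv}(a),t):uv\in E,\ 1\le t\le|U|\}.$$
Take $k|U'|$ copies of each family, so that $N=k|U||U'|$. A labelling that satisfies all edges yields a union of size $|U||U'|=N/k$.

Conversely, consider any selection. Its restriction to one copy of each family defines a labelling of $U$. Let $t_v\ge1$ be the number of distinct labels that it induces at $v\in U'$ through the maps $\pi_{uv}$. Giving each $v$ its most frequent induced label satisfies a fraction of at least
$$\frac1{|U'|}\sum_v\frac1{t_v}\ge\frac{|U'|}{\sum_vt_v}$$
of the edges. If this fraction is at most $1/k^2$, the union has size at least $|U|\sum_vt_v\ge k^2|U||U'|=kN$. □

Our construction contains ties, which we remove as follows.

**Lemma 4.** *Given a finite list $V$ of rational points in $\mathbb R^n$, possibly with repetitions, we can move them in polynomial time to distinct rational points with pairwise distinct distances. Every strict inequality between two distances is preserved, and the cost of every fixed assignment changes by at most $1$.*

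*Proof.* From the rational squared distances, compute a positive rational lower bound $\delta$ on the difference between any two unequal distances. It suffices to move each point by less than $\min\{\delta/4,\,1/(2|V|)\}$.

Place the points one after another. The next point $p$ has to avoid $O(|V|^3)$ points, hyperplanes and spheres. The curve $t\mapsto p+(t,t^2,\dots,t^n)$ meets each of them at most $2n$ times. Testing polynomially many sufficiently small rational values of $t$ therefore gives a suitable position. □

**Theorem 3.** *For every fixed $n\ge3$ and $\varepsilon>0$, it is NP-hard to approximate the SSCFLPCA on homogeneous instances in $\mathbb R^n$ within a factor of $\tau_n+2-\varepsilon$.*

*Proof.* Write $\tau=\tau_n$, fix an integer $k\ge\tau+2$, and consider a set selection instance with $N\ge k$.

**Parameters.** Fix rational unit vectors $v_1,\dots,v_\tau$ with pairwise angles greater than $60^\circ$ and non-zero second coordinates $v_{r,2}$. They exist because these conditions are open and rational points are dense on the sphere. Fix rational $\sigma,\sigma'>0$ with $\sigma^2+\sigma'^2=1$ and $2\sigma\le|v_{r,2}|$ for all $r$. Since $1-\sigma'\le\sigma^2$, we have
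$$\sigma|v_{r,2}|+\sigma'v_{r,3}\ge v_{r,3}+\sigma^2.\tag{5}$$
These choices depend only on $n$. Let $N_0=N(\tau+1)+\sum_{u,a}|S_{u,a}|$ and
$$\rho=\min\Big\{\frac{\sigma^2}4,\frac1k\Big\},\quad L=\frac{1000N^2}\rho,\quad f=\lceil2LN_0\rceil+NA+M,\quad\gamma=\frac\rho A,\quad\eta=\frac\gamma f.$$
The opening cost is $f$. The capacity $Q$ is the total number of nodes defined below. A triple denotes a point of $\mathbb R^n$ whose remaining coordinates are zero.

**Nodes.** There are four types of *outer* nodes.

| Type | Position | Range | Demand |
|---|---|---|---|
| set node $s_{u,a}$ | $(10u+a\gamma,\,0,\,L)$ | all $u,a$ | $0$ |
| crowd node | $(10u,\,0,\,L+3\rho)$ | $f$ copies for each $u$ | $0$ |
| element node $b_e$ | $(0,\,e\eta,\,-L)$ | $e=1,\dots,f$ | $1$ |
| collector | $(L+3\rho)\cdot(0,\pm\sigma,\sigma')$ | both signs | $1$ |

The set nodes and crowd nodes of family $u$ form *block* $u$. The element nodes with $e>M$ correspond to no element of any set.

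For the remaining nodes, let
$$P(x,y,\Delta)=\Big(x,\ y,\ \frac{\Delta-x^2+y^2}{4L}\Big).$$
There are $N_0$ *inner* nodes, of three types.

| Type | Position | Range | Demand |
|---|---|---|---|
| heavy node $h_u$ | $P(10u-3,\,0,\,20)$ | all $u$ | $Q$ |
| leaf of $h_u$ | $h_u+v_r$ | all $u$ and $r=1,\dots,\tau$ | $1$ |
| test node $t_{u,a,e}$ | $P(10u+a\gamma,\,e\eta,\,-\eta^2/2)$ | all $u,a$ and $e\in S_{u,a}$ | $1$ |

The construction has polynomial size. It has the following properties, whose proofs we postpone.

**Claim 1.** Inner nodes are at distance less than $L/2$ from each other, and at distance between $L/2$ and $2L$ from outer nodes. Element nodes are within distance $\rho$ of each other, and at distance at least $L/2$ from all other nodes. Each block has diameter at most $4\rho$ and is at distance at least $1$ from all other nodes.

**Claim 2.** Among the outer nodes, $h_u$ ranks the set nodes of family $u$ first, then all element nodes, and then the rest. Among the outer nodes, $t_{u,a,e}$ ranks $b_e$ first, then $s_{u,a}$, then all other element nodes, and then the rest. All comparisons between these groups are strict.

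**Claim 3.** A leaf of $h_u$ strictly prefers $h_u$ to every other node except itself. It also strictly prefers one of the collectors to all set nodes.

Finally, we apply Lemma 4 to obtain a homogeneous instance. All strict preferences survive. We compute costs in the unperturbed positions and allow for an additive error of $1$.

**Small value implies low cost.** Suppose a selection $a(\cdot)$ has a union of size at most $N/k$. Open the set nodes $s_{u,a(u)}$, the element nodes of the union, and both collectors. At least one element node is open.

By Claim 2, each $h_u$ is served at $s_{u,a(u)}$. No other customer of positive demand is served at a set node:

- A test node $t_{u,a,e}$ with $a=a(u)$ is served at $b_e$.
- For a test node with $a\ne a(u)$, the node $s_{u,a}$ is closed. By Claim 2, this test node is served at an element node.
- A leaf prefers an open collector to all set nodes by Claim 3.
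- Element nodes are served at element nodes, and collectors serve themselves.

Thus, each open set node has load exactly $Q$. Every other open facility serves only customers of demand at most $1$, so its load is at most $|V|=Q$. The solution is feasible.

The opening cost is at most $(N+N/k+2)f$. By Claim 1, inner nodes and set nodes together incur assignment costs of at most $2LN_0+NA\le f$. Element nodes incur at most $f$, and crowd nodes at most $4\rho Nf$. Using $\rho\le1/k$ and $N\ge k$, we obtain
$$\mathrm{OPT}_{\rm CA}\le(N+5N/k+4)f+1\le(1+10/k)\,Nf.\tag{6}$$

**Large value implies high cost.** Suppose the value is at least $kN$, and let $F$ be feasible. We distinguish three cases.

*Case 1: $F$ contains an inner node.* By Claim 1, every inner node is then served at an inner node. An open inner node already serves its own positive demand. Hence, $h_u$ can be served only at $h_u$, which is therefore open and full. A closed leaf of $h_u$ would be served at $h_u$ by Claim 3, so all leaves are open. These facilities cost $(\tau+1)Nf$.

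Moreover, each block either contains an open facility, or each of its $f$ crowd nodes travels a distance of at least $1$. This adds $Nf$, for a total of at least $(\tau+2)Nf$.

*Case 2: $F$ contains no element node.* The $f$ element nodes then incur assignment costs of at least $fL/2\ge kNf\ge(\tau+2)Nf$.

*Case 3: $F$ contains an element node but no inner node.* By Claim 2, $h_u$ is served at a set node of family $u$ or at an element node. The latter would have load at least $Q+1$. Thus, $h_u$ is served at some $s_{u,a(u)}$, which is then full.

Let $e\in S_{u,a(u)}$. If $b_e$ were closed, then $t_{u,a(u),e}$ would also be served at $s_{u,a(u)}$ by Claim 2 and would overload it. Hence, $b_e$ is open for every $e\in\bigcup_uS_{u,a(u)}$. These facilities cost at least $kNf\ge(\tau+2)Nf$.

In all three cases, after allowing for the perturbation, we obtain
$$\mathrm{OPT}_{\rm CA}\ge(\tau+2)Nf-1\ge(\tau+2-1/k)\,Nf.\tag{7}$$
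For sufficiently large $k$, the ratio of the bounds (7) and (6) exceeds $\tau+2-\varepsilon$. The theorem follows from Lemma 3 once the claims are verified.

**Proof of Claim 1.** Every outer node has the form $o=o'+Lw$ with a unit vector $w$. We take $w=(0,0,1)$ for set and crowd nodes, $w=(0,0,-1)$ for element nodes, and $w=(0,\pm\sigma,\sigma')$ for collectors. Then $\langle o',w\rangle=0$ for set and element nodes, and $\langle o',w\rangle=3\rho$ for crowd nodes and collectors.

A heavy node or test node $p$ satisfies
$$|p_2|\le\rho,\qquad|p_3|\le\frac{21+(11N)^2}{4L}\le\frac\rho{20}.\tag{8}$$
All inner nodes and all points $o'$ therefore have their first coordinate in $[0,10N+1]$ and lie within distance $2$ of the first axis. As $N\ge14$, any two of these points are within distance $12N<L/2$ of each other. This proves the assertions on inner nodes.

The element nodes lie on a segment of length at most $f\eta\le\rho$, and all other outer nodes have a positive third coordinate. The diameter of a block is at most $A\gamma+3\rho=4\rho$. Different blocks differ by at least $9$ in the first coordinate. Collectors differ from blocks by at least $\sigma L\ge1$ in the second coordinate. This proves the remaining assertions.

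**Proof of Claim 2.** For any vector $y$ and unit vector $w$, we have
$$L+\langle y,w\rangle\le\|y+Lw\|\le L+\langle y,w\rangle+\frac{\|y\|^2}{2L}.$$
Let $p$ be an inner node and $o=o'+Lw$ an outer node. Taking $y=o'-p$ and using $\|y\|\le12N$ gives
$$0\le\|o-p\|-\big(L+\langle o',w\rangle-\langle p,w\rangle\big)\le\rho/10.\tag{9}$$
If $p$ is a heavy node or a test node, then (8) and $\sigma\le1/2$ imply $|\langle p,w\rangle|<\rho$. By (9), all set and element nodes are at distance less than $L+2\rho$ from $p$. All crowd nodes and collectors are at distance more than $L+2\rho$, so they are ranked last.

To compare set and element nodes, let $p=P(x,y,\Delta)$ and $B=y^2+(p_3-L)^2$. The definition of $P$ gives the exact identities
$$\|p-s_{u',a'}\|^2-B=(x-10u'-a'\gamma)^2,\qquad\|p-b_{e'}\|^2-B=\Delta+(y-e'\eta)^2.$$
For $p=h_u$, these values are at most $16$ for the set nodes of family $u$. They lie in $[20,21]$ for element nodes and are at least $36$ for all other set nodes.

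For $p=t_{u,a,e}$, the value is $-\eta^2/2$ for $b_e$ and $0$ for $s_{u,a}$. For every other element node, it is at least $\eta^2/2$ and less than $(f\eta)^2=\gamma^2$. For every other set node, it is at least $\gamma^2$.

**Proof of Claim 3.** The leaf $p=h_u+v_r$ is at distance $1$ from $h_u$. Its distance to the other leaves of $h_u$ exceeds $1$, since the angles exceed $60^\circ$. Its first coordinate lies in $[10u-4,10u-2]$ and thus differs by at least $2$ from that of every remaining inner node. Together with Claim 1, this proves the first assertion.

By (8) and (9), every set node is at distance at least $L-v_{r,3}-\rho/20$ from $p$. Consider the collector whose second coordinate has the sign of $v_{r,2}$. The second coordinate of $h_u$ is zero. By (5), (8) and (9), the distance from $p$ to this collector is at most
$$L+3\rho-(v_{r,3}+\sigma^2)+\frac\rho{20}+\frac\rho{10}\le L-v_{r,3}-0.85\rho,$$
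where we use $\sigma^2\ge4\rho$. This proves the second assertion and completes the proof of the theorem. □

The same construction answers our initial question.

**Theorem 4.** *For every $n\ge3$, the supremum of $\mathrm{OPT}_{\rm CA}/\mathrm{OPT}$ over all homogeneous instances in $\mathbb R^n$ equals $\tau_n+2$.*

*Proof.* The upper bound follows from Theorem 2 and Lemma 1. For the lower bound, let $k\ge\tau_n+2$. Apply the construction of Theorem 3 to $N=k$ families, each consisting of the single set $\{1,\dots,k^2\}$. The value of this instance is $kN$, so (7) holds.

For the SSCFLP, open all $N$ set nodes, the node $b_1$ and both collectors. Assign $h_u$ and block $u$ to $s_{u,1}$, each collector to itself, and all remaining customers to $b_1$. This respects the capacities. The cost estimate leading to (6) applies and gives $\mathrm{OPT}\le(1+10/k)Nf$. Hence,
$$\frac{\mathrm{OPT}_{\rm CA}}{\mathrm{OPT}}\ge\frac{\tau_n+2-1/k}{1+10/k},$$
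and the right-hand side tends to $\tau_n+2$ as $k\to\infty$. □

**Corollary 1.** *For homogeneous instances in $\mathbb R^3$, the supremum of the price of closest assignments is $14$. The SSCFLPCA on these instances admits a polynomial-time $14$-approximation, and no smaller constant factor is possible unless P = NP.*

Zero demands are not essential for these results. Multiply every positive demand by $|V|+1$, replace every zero demand by $1$, and use the capacity $(|V|+1)Q+|V|$. The solutions of both problems and their costs stay the same.

Finally, we compare Theorem 3 with the SSCFLP. A standard splitting argument gives a $4$-approximation for homogeneous instances of the SSCFLP in every metric space. Let $O$, $C$ and $F_0$ be as in the proof of Theorem 2. For each facility $j\in F_0$, partition its set $Z$ of customers into at most $1+2d(Z)/Q$ groups of demand at most $Q$, by merging groups for as long as possible. Serve each group at its member closest to $j$. Assignment costs at most double, and the additional opening cost is at most $2O$. The total is at most $2(O+2C)+2O=4\,\mathrm{OPT}$. The dependence on the dimension in Theorem 3 is therefore due to the closest assignment constraints.

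## 7 Conclusion

We have studied how much a planner loses when customers visit their closest open facility. For homogeneous instances in Euclidean space of fixed dimension $n\ge3$, we have shown that

- at most $(\tau_n+1)\,d(V)/Q$ facilities suffice to respect all capacities, whichever facilities are opened in addition;
- the supremum of the price of closest assignments is exactly $\tau_n+2$;
- the factor $\tau_n+2$ is attained in deterministic polynomial time, and every smaller constant approximation factor is NP-hard to achieve.

Several questions remain open. First, our results do not settle the plane. Theorem 2 gives the factor $14$ there, whereas $\tau_2+2=7$. Our counting argument requires $\kappa\ge12$, and our reduction requires two skew lines. Second, the lower bounds use customers whose demand fills an entire facility, so the approximation threshold for uniform demands may be smaller. Third, we have used unweighted distances as assignment costs. If distances are weighted by demand, the crowd nodes lose their effect, and the exact threshold may change.
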